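\documentclass[12pt,a4paper]{amsart}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pt}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title[Non-exchangeability and radial asymmetry of Archimax copulas]{Non-exchangeability forces radial asymmetry of bivariate Archimax copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A bivariate copula can be radially symmetric and yet far from exchangeable. We show that this cannot happen, even approximately, for bivariate Archimax copulas. If such a copula is at supremum distance $t>0$ from its transpose and at distance $r$ from its survival copula, then $t\le Kr\log^6(1/t)$ with an absolute constant $K$. No smoothness is assumed, and the power of $r$ cannot be raised. The logarithm can be omitted if $K$ is allowed to depend on the Archimedean generator. For bivariate extreme-value copulas we prove that $t\le r$, where the constant $1$ is best possible.
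\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The dependence between two continuous random variables is encoded in their copula $C$, a distribution function on the square $\II^2=[0,1]^2$. Swapping the variables turns $C$ into its transpose $C^T$, and changing the signs of both turns it into its survival copula $\widehat C$. The copula is \emph{exchangeable} if $C=C^T$ and \emph{radially symmetric} if $C=\widehat C$. Departures from these symmetries are measured by
\[
 \mu_T(C)=\|C-C^T\|_\infty \qquad\text{and}\qquad \mu_R(C)=\|C-\widehat C\|_\infty .
\]

Each of the two measures has its own literature. The largest possible non-exchangeability was found by Klement and Mesiar \cite{KM06} and by Nelsen \cite{Ne07}. Durante and Mesiar \cite{DM10} studied $\mu_T$ for extreme-value and Archimax copulas, and shock models were treated in \cite{KKMO19}. Measures of radial asymmetry were investigated in \cite{DDU13}, and tests of the two symmetries were developed in \cite{GNQ12,GN14}.

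Kokol Bukov\v sek, Ko\v sir, Moj\v skerc and Omladi\v c \cite{KKMO26} recently asked what the value of $\mu_R$ says about $\mu_T$. They proved that the pairs $(\mu_R(C),\mu_T(C))$ fill a hexagon that covers $85\%$ of $[0,\frac13]^2$ and has a vertex at $(0,\frac14)$. Among all copulas, then, one asymmetry says little about the other.

Copulas that are fitted to data come from structured families, and there the answer can be quite different. We consider the \emph{Archimax copulas}
\[
 C(u,v)=\psi\big(\ell(\varphi(u),\varphi(v))\big)
\]
of Cap\'era\`a, Foug\`eres and Genest \cite{CFG00}. They have two functional parameters, an Archimedean generator $\varphi$ with pseudo-inverse $\psi$ and a stable tail dependence function $\ell$. The class contains all Archimedean and all extreme-value copulas, in particular the Marshall--Olkin and the asymmetric logistic families. For its statistical theory see \cite{CFN20,DT26}. Exact radial symmetry is well understood in the two classical subclasses. Among Archimedean copulas it singles out the Frank family \cite{Fr79}. Among extreme-value copulas a comparison of the two tail dependence coefficients leaves only independence and comonotonicity. These facts do not quantify the asymmetry, and we know of no earlier inequality between $\mu_T$ and $\mu_R$ for these classes beyond those that follow from \cite{KKMO26}.

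Our main result is that every non-exchangeable bivariate Archimax copula satisfies
\[
 \mu_T(C)\le K\,\mu_R(C)\,\log^6\frac1{\mu_T(C)},
\]
where $K$ depends on neither $\varphi$ nor $\ell$. The order is optimal up to the logarithm. For each fixed generator we obtain a linear bound, with constant $3$ when $-\varphi/\varphi'$ is unimodal. For extreme-value copulas we prove the sharp inequality $\mu_T\le\mu_R$.

The difficulty lies in the uniformity over all generators. We first show that if $\mu_R$ is much smaller than $\mu_T$, then the asymmetry of $\ell$ changes sign many times. These oscillations force the generator to be almost compatible with the reflection $u\mapsto1-u$. We then reach a contradiction by comparing the masses that $C$ and $\widehat C$ put beyond certain curves. This last step is a local version of a fact from \cite{CFG00}: if $(U,V)$ has distribution function $C$, then the law of $\varphi(U)/(\varphi(U)+\varphi(V))$ does not depend on $\varphi$. See \cite{Di25} for more on the mass distribution of Archimax copulas.

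Section~\ref{sec:prelim} recalls the definitions. Section~\ref{sec:main} states the results and introduces the coordinates used in the proofs. The linear bounds are proved in Section~\ref{sec:linear}, and the bounds that are uniform in the generator in Section~\ref{sec:universal}. Section~\ref{sec:real} gives examples that limit possible improvements, and Section~\ref{sec:concluding} contains final comments.

\section{Preliminaries}\label{sec:prelim}

All copulas in this paper are bivariate, and we refer to \cite{Nels} for their basic theory. A copula $C$ is nondecreasing and $1$-Lipschitz in each variable. It is also \emph{$2$-increasing}, that is, $C(u,v')-C(u,v)$ is nondecreasing in $u$ whenever $v\le v'$. Pointwise convergence of copulas is uniform. We write $\Pi(u,v)=uv$, $M(u,v)=\min\{u,v\}$, and
\[
 C^T(u,v)=C(v,u),\qquad \widehat C(u,v)=u+v-1+C(1-u,1-v).
\]

A \emph{generator} is a continuous, strictly decreasing, convex function $\varphi\colon\II\to[0,\infty]$ with $\varphi(1)=0$. It is \emph{strict} if $\varphi(0)=\infty$. Its pseudo-inverse $\psi$ equals $\varphi^{-1}$ on $[0,\varphi(0))$ and $0$ afterwards, and is convex. A \emph{stable tail dependence function} is a convex function $\ell$ on $[0,\infty)^2$ that is homogeneous of degree one and satisfies $\max\{x,y\}\le\ell(x,y)\le x+y$. It is nondecreasing and $1$-Lipschitz in each variable.

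\begin{definition}
The \emph{Archimax copula} with generator $\varphi$ and stable tail dependence function $\ell$ is given for $u,v\in(0,1]$ by $C(u,v)=\psi(\ell(\varphi(u),\varphi(v)))$. It is an \emph{extreme-value copula} if $\varphi=-\log$.
\end{definition}

By \cite{CFG00}, this formula defines a copula for every such pair $(\varphi,\ell)$. The transpose of $C$ is Archimax with the same generator. So is the exchangeable copula
\[
 C_0=\min\{C,C^T\},\qquad\text{which corresponds to}\qquad \ell_0(x,y)=\max\{\ell(x,y),\ell(y,x)\}.
\]
Since $\widehat{C_0}=\min\{\widehat C,\widehat C^T\}$, we have
\begin{equation}\label{eq:C0}
 \mu_R(C_0)\le\mu_R(C)=\mu_R(C^T).
\end{equation}

\section{The main result}\label{sec:main}

The main theorem holds for the whole Archimax class.

\begin{theorem}\label{th:main}
There is an absolute constant $K$ such that every non-exchangeable bivariate Archimax copula $C$ satisfies
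\[
 \mu_T(C)\le K\,\mu_R(C)\,\log^6\frac1{\mu_T(C)}\qquad\text{and}\qquad \mu_T(C)\le4\,\mu_R(C)^{2/3}.
\]
The first inequality fails, for every constant and every power of the logarithm, if $\mu_R(C)$ is raised to a power greater than $1$.
\end{theorem}

The logarithm is not needed when the generator is fixed.

\begin{theorem}\label{th:linear}
Let $C$ be a bivariate Archimax copula with generator $\varphi$.

\emph{(a)} We have $\mu_T(C)\le K_\varphi\,\mu_R(C)$, where $K_\varphi<\infty$ depends only on $\varphi$.

\emph{(b)} If $-\varphi/\varphi'_+$ is unimodal on $(0,1)$, then $\mu_T(C)\le3\,\mu_R(C)$.

\emph{(c)} If $C$ is an extreme-value copula, then $\|C-C^T\|_p\le\|C-\widehat C\|_p$ in $L^p(\II^2)$ for all $p\in[1,\infty]$. In particular $\mu_T(C)\le\mu_R(C)$, and here the constant $1$ is best possible.
\end{theorem}

Monotone functions count as unimodal. Part (b) covers the Clayton and Gumbel generators, for which $-\varphi/\varphi'$ is concave. It also covers the Frank and Ali--Mikhail--Haq generators. For these $-1/\psi'$ is convex, so the superlevel sets of $-y\psi'(y)$ are intervals.

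We now fix the notation for the proofs. For a copula $C$ and a point $z=(u,v)$ put
\[
 t=\mu_T(C),\qquad r=\mu_R(C),\qquad D=C-C^T,\qquad z^*=(1-v,1-u).
\]

\begin{lemma}\label{le:reflect}
For every copula and every $z\in\II^2$ we have $|D(z)+D(z^*)|\le2r$. In particular, $|D(z)|\le r$ if $u+v=1$.
\end{lemma}

\begin{proof}
The definition of $\widehat C$ gives $D(z^*)=\widehat C^T(z)-\widehat C(z)$. Therefore $D(z)+D(z^*)=(C-\widehat C)(u,v)-(C-\widehat C)(v,u)$. If $u+v=1$, then $z^*=z$.
\end{proof}

From now on $C$ is Archimax. We describe its generator by
\[
 G(x)=\psi(e^{-x}),\qquad \gamma(x)=G'_+(x),\qquad \gamma_*=\sup_{x\in\RR}\gamma(x),
\]
and we abbreviate $G(y)-G(x)$ to $G[x,y]$. We describe $\ell$ by
\[
 \alpha_1(s)=\log\ell(e^{-s},1),\quad \alpha_2(s)=\log\ell(1,e^{-s}),\quad \alpha=\max\{\alpha_1,\alpha_2\},\quad \zeta=\alpha_2-\alpha_1,
\]
and we put $\delta=\sup_{s\ge0}|\zeta(s)|$.

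A point $(u,v)$ with $0<v\le u<1$ has a unique representation $\pt{a,b}=(G(a),G(b))$. We call $s=a-b\ge0$ its \emph{offset} and
\[
 x=b-\alpha(s)=-\log\ell_0(\varphi(u),\varphi(v))
\]
its \emph{level}. The level is nondecreasing in $u$ and in $v$. By homogeneity of $\ell$,
\begin{equation}\label{eq:C}
 C\pt{a,b}=G(b-\alpha_1(s)),\qquad C^T\pt{a,b}=G(b-\alpha_2(s)),
\end{equation}
and hence
\begin{equation}\label{eq:D}
 D\pt{a,b}=\sgn\zeta(s)\cdot G\big[x,x+|\zeta(s)|\big].
\end{equation}

\begin{lemma}\label{le:basic}
\emph{(a)} The function $\gamma$ is right-continuous and upper semicontinuous, and
\begin{equation}\label{eq:H}
 \gamma(x+h)\ge e^{-h}\gamma(x)\qquad(x\in\RR,\ h\ge0).
\end{equation}
It tends to $0$ at $\pm\infty$ and attains its supremum $\gamma_*\in(0,1]$.

\emph{(b)} The functions $\alpha_1,\alpha_2,\alpha$ are convex, nonincreasing and $1$-Lipschitz, with values between $0$ and $\log(1+e^{-s})$. For $s>0$ we have $\alpha_1'(s)+\alpha_2'(s)\ge-1$ whenever the derivatives exist. The function $\zeta$ is $1$-Lipschitz, $\zeta(0)=0$, the supremum $\delta$ is attained, and $\delta\le\log\frac54<\frac14$.

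\emph{(c)} We have $t=\max_xG[x,x+\delta]$ and $\frac12\gamma_*\delta\le t\le\gamma_*\delta$.
\end{lemma}

\begin{proof}
(a) Since $\psi$ is convex, $e^x\gamma(x)=-\psi'_-(e^{-x})$ is nondecreasing and right-continuous. This proves the first sentence. Integration of \eqref{eq:H} gives
\begin{equation}\label{eq:Hint}
 G[x,x+h]\ge(1-e^{-h})\gamma(x).
\end{equation}
The remaining claims follow because $G$ is a distribution function.

(b) On the open quadrant $\ell$ is a supremum of linear forms with nonnegative coefficients. So each of the three functions is a supremum of functions $\log(c_1e^{-s}+c_2)$ with $c_1,c_2\ge0$, and these are convex, nonincreasing and $1$-Lipschitz. The bounds on the values come from the bounds on $\ell$. The inequality for the derivatives follows from convexity and the identity $\alpha_2(s)=\alpha_1(-s)-s$. The function $\zeta$ is a difference of two nonincreasing $1$-Lipschitz functions, so it is $1$-Lipschitz. It vanishes at $0$ and at $\infty$. Finally, for $w\in\II$ and $\kappa=\ell(1,1)-1\in\II$,
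\[
 \ell(w,1)\le1+w\kappa\le1+\tfrac14(w+\kappa)^2\le\tfrac54\max\{1,w+\kappa\}\le\tfrac54\,\ell(1,w).
\]
The same holds with the arguments of $\ell$ exchanged, so $\delta\le\log\frac54$.

(c) The formula follows from \eqref{eq:D}, and the lower bound from \eqref{eq:Hint}.
\end{proof}

Computations of $\mu_T$ of the kind in part (c) go back to \cite{DM10}.

\section{The linear bounds}\label{sec:linear}

We begin with extreme-value copulas. For them, reflection in the line $u+v=1$ changes the copula in a direction that does not depend on $\ell$.

\begin{lemma}\label{le:order}
If $C$ is an extreme-value copula and $u+v\ge1$, then $C(u,v)\ge\widehat C(v,u)$.
\end{lemma}

\begin{proof}
The class is closed under transposition, so we may assume that $0<v\le u<1$. Write $\bar u=1-u$ and $\bar v=1-v$. By convexity of $\ell$, the function $\kappa(w)=(\ell(w,1)-1)/w$ is nondecreasing, and its values lie in $\II$. We have
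\[
 v-C(u,v)=v(1-u^{\kappa_1}),\qquad v-\widehat C(v,u)=\bar u-C(\bar v,\bar u)=\bar u(1-\bar v^{\kappa_2}),
\]
where $\kappa_1=\kappa(\log u/\log v)$ and $\kappa_2=\kappa(\log\bar v/\log\bar u)$.

The function $\log w\,\log(1-w)$ is symmetric about $\frac12$ and increases on $(0,\frac12]$. Indeed, its derivative has the sign of $(1-w)\log(1-w)-w\log w$, which is concave on $[0,\frac12]$ and vanishes at both ends. Since $\bar u\le v\le u$, we get $\log u\log\bar u\le\log v\log\bar v$, and so $\kappa_1\le\kappa_2$.

By concavity of $w^{\kappa_1}$, the quotient $(1-w^{\kappa_1})/(1-w)$ is nonincreasing in $w$. As $u\ge\bar v$, it follows that
\[
 v(1-u^{\kappa_1})\le\bar u(1-\bar v^{\kappa_1})\le\bar u(1-\bar v^{\kappa_2}).\qedhere
\]
\end{proof}

\begin{proposition}\label{pr:EV}
Every extreme-value copula satisfies $\|C-C^T\|_p\le\|C-\widehat C\|_p$ for all $p\in[1,\infty]$.
\end{proposition}

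\begin{proof}
Fix $z=(u,v)$ with $u+v\ge1$ and evaluate at $z$ the functions
\[
 t_1=C-C^T,\qquad t_2=\widehat C-\widehat C^T,\qquad r_1=C-\widehat C,\qquad r_2=C^T-\widehat C^T.
\]
By Lemma~\ref{le:order}, the numbers $C-\widehat C^T$ and $C^T-\widehat C$ are nonnegative. Their difference is $t_1+t_2$ and their sum is $r_1+r_2$. Thus
\[
 |t_1+t_2|\le r_1+r_2\qquad\text{and}\qquad t_1-t_2=r_1-r_2 .
\]
This says that $(t_1,t_2)$ lies on the segment from $(r_1,r_2)$ to $(-r_2,-r_1)$. Hence the $p$-norm of $(t_1,t_2)$ in $\RR^2$ is at most that of $(r_1,r_2)$. Moreover, $|t_2|$ and $|r_2|$ are the values of $|C-C^T|$ and $|C-\widehat C|$ at $z^*$. It remains to integrate the $p$-th powers, or to take the maximum, over the triangle $u+v\ge1$.
\end{proof}

For other generators we move a point of maximal non-exchangeability to the line $u+v=1$, keeping its offset fixed.

\begin{proposition}\label{pr:fixed}
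Let $d_\varphi$ be the diameter of the bounded set $\{x:\gamma(x)\ge\gamma_*/4\}$. Then $t\le4e^{d_\varphi}r$. If $-\varphi/\varphi'_+$ is unimodal, then $t\le3r$.
\end{proposition}

\begin{proof}
Assume that $t>0$. Put $\chi(x)=G[x,x+\delta]$, choose $s$ with $|\zeta(s)|=\delta$, and consider the curve
\[
 z(x)=\big(G(x+\alpha(s)+s),\,G(x+\alpha(s))\big).
\]
Where it lies in the open square, $z(x)$ has level $x$ and $|D(z(x))|=\chi(x)$. Choose $x_0$ with $\chi(x_0)=t$ and write $z(x_0)=(u,v)$. Let $x_2$ be the level of $z(x_0)^*$. By Lemma~\ref{le:reflect} and \eqref{eq:D}, we have $\chi(x_2)\ge t-2r$.

The curve meets the line $u+v=1$ at an interior point $z(x_1)=(1-w,w)$, and $\chi(x_1)\le r$ by Lemma~\ref{le:reflect}. If $x_1\le x_0$, then $1-w\le u$ and $w\le v$. So $z(x_0)^*\le z(x_1)$ in both coordinates, and $x_2\le x_1$. If $x_1\ge x_0$, all these inequalities are reversed. In both cases $x_1$ lies between $x_0$ and $x_2$.

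Suppose that $-\varphi/\varphi'_+$ is unimodal. The function $\gamma$ equals $(-\varphi/\varphi'_+)\circ G$ where $G>0$, so it is unimodal too. Then $\chi'(x)=\gamma(x+\delta)-\gamma(x)$ changes sign only once, from plus to minus. Hence $r\ge\chi(x_1)\ge\min\{\chi(x_0),\chi(x_2)\}\ge t-2r$.

In the general case we may assume that $t>4r$. Then $\chi(x_0)$ and $\chi(x_2)$ are at least $t/2\ge\gamma_*\delta/4$. So both $[x_0,x_0+\delta]$ and $[x_2,x_2+\delta]$ meet the set $\{\gamma\ge\gamma_*/4\}$, and $|x_0-x_2|\le d_\varphi+\delta$. Inequality \eqref{eq:H} passes from $\gamma$ to $\chi$, and it gives
\[
 r\ge\chi(x_1)\ge\tfrac12e^{-d_\varphi-\delta}\,t\ge\tfrac14e^{-d_\varphi}\,t .\qedhere
\]
\end{proof}

\section{The universal bounds}\label{sec:universal}

Until the last theorem of this section we assume that $\varphi$ is strict and $\delta>0$. Put
\[
 \rho=r/\gamma_*,\qquad H(x)=1-G(-x),\qquad \bar\gamma(x)=\gamma(-x),\qquad \Theta=H^{-1}\circ G .
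\]
The map $\Theta$ is an increasing, locally bi-Lipschitz homeomorphism of $\RR$. Outside a countable set we have $H'=\bar\gamma$ and $\Theta'=\gamma/(\bar\gamma\circ\Theta)$. We write $\Theta a$ for $\Theta(a)$ and $H[x,y]$ for $H(y)-H(x)$. By \eqref{eq:H},
\begin{equation}\label{eq:H2}
 \bar\gamma(x+h)\le e^h\,\bar\gamma(x)\qquad(x\in\RR,\ h\ge0).
\end{equation}
Since $1-G(a)=G(-\Theta a)$, the point $\pt{a,b}^*=\pt{-\Theta b,-\Theta a}$ has offset $\Theta a-\Theta b$.

We first show that small radial asymmetry makes $\zeta$ oscillate.

\begin{lemma}\label{le:osc}
Let $\theta=2\rho+\delta^2/2$, and let $N\ge0$ be an integer with $N\theta<\delta$. There are numbers $0<s_0<\dots<s_N$ at which $\zeta$ has alternating signs and $|\zeta(s_k)|\ge\delta-N\theta$. Moreover, there are points $\pt{a_k,b_k}$, $0\le k<N$, with $a_k$ nondecreasing and $b_k$ nonincreasing in $k$, such that
\[
 a_k-b_k=s_k,\qquad \Theta a_k-\Theta b_k=s_{k+1},\qquad |D\pt{a_k,b_k}|\ge\gamma_*(\delta-N\theta).
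\]
\end{lemma}

\begin{proof}
Choose $x_0$ with $\gamma(x_0)=\gamma_*$, and let $z(s)=\pt{x_0+\alpha(s)+s,\,x_0+\alpha(s)}$ be the point with level $x_0$ and offset $s$. Its first coordinate is nondecreasing in $s$ and its second coordinate is nonincreasing. The same is true of $z(s)^*$. Hence the offset $\Phi(s)$ of $z(s)^*$ is nondecreasing in $s$.

Choose $\sigma_0$ with $|\zeta(\sigma_0)|=\delta$ and put $\sigma_{k+1}=\Phi(\sigma_k)$. This sequence is monotone. If $k<N$ and $|\zeta(\sigma_k)|\ge\delta-k\theta$, then \eqref{eq:D} and \eqref{eq:Hint} give
\[
 |D(z(\sigma_k))|\ge\gamma_*\big(|\zeta(\sigma_k)|-\delta^2/2\big)\ge\gamma_*\big(\delta-(k+1)\theta\big)+2r .
\]
By Lemma~\ref{le:reflect}, the value $D(z(\sigma_k)^*)$ has the opposite sign, and its modulus is at least $\gamma_*(\delta-(k+1)\theta)$. By \eqref{eq:D}, this modulus is at most $\gamma_*|\zeta(\sigma_{k+1})|$. Induction shows that the signs of $\zeta(\sigma_0),\dots,\zeta(\sigma_N)$ alternate and that $|\zeta(\sigma_k)|\ge\delta-k\theta$. In particular, $\sigma_0,\dots,\sigma_N$ is strictly monotone.

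If the sequence increases, take $s_k=\sigma_k$ and the points $z(\sigma_k)$. If it decreases, take $s_k=\sigma_{N-k}$ and the points $z(\sigma_{N-k-1})^*$.
\end{proof}

Convexity of $\ell$ limits the number of such oscillations. This already gives a power bound.

\begin{proposition}\label{pr:power}
We have $\delta^{3/2}\le8\rho$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{le:osc} with $N=\lfloor2\delta/(3\theta)\rfloor$, and put $n=N+1$. The function $A(w)=\ell(w,1-w)$ is convex on $\II$, with $A\ge\frac12$ and slopes in $[-1,1]$. For $w=1/(1+e^s)$ we have $A(1-w)/A(w)=e^{\zeta(s)}$. So the function $f(w)=A(1-w)-A(w)$ has alternating signs and modulus at least $\delta/6$ at $n$ points of $(0,\frac12)$. It vanishes at $0$ and at $\frac12$.

These points divide $[0,\frac12]$ into intervals of lengths $d_0,\dots,d_n$. Let $\Sigma$ be the sum of the moduli of the differences between the slopes of consecutive chords of $f$. Convexity of $A$ gives $\Sigma\le2$. On the other hand the slopes alternate in sign, so by the Cauchy--Schwarz inequality
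\[
 \Sigma\ge\frac\delta6\Big(\frac1{d_0}+\sum_{i=1}^{n-1}\frac4{d_i}+\frac1{d_n}\Big)\ge\frac\delta6\cdot2(2n)^2 .
\]
Thus $n^2\le3/(2\delta)$. Since $n>2\delta/(3\theta)$, we get $\theta>(2\delta/3)^{3/2}>\delta^{3/2}/2$. Finally, $\delta<\frac14$ gives $2\rho=\theta-\delta^2/2\ge\delta^{3/2}/4$.
\end{proof}

To go further we compare the masses that $C$ and $\widehat C$ put beyond the curves $a-b=s$ and $\Theta a-\Theta b=s$, respectively.

\begin{lemma}\label{le:mass}
Let $\alpha_1$ and $\alpha_2$ be differentiable at $s>0$. Put $\pi_i=-\alpha_i'(s)$, $\nu=1-\pi_1-\pi_2\in\II$, and
\[
 F(b)=\pi_2\,H\big[\Theta b,\,\Theta b+s+\alpha_2(s)\big]-(1-\pi_1)\,G\big[b-\alpha_1(s),\,b\big].
\]

\emph{(a)} If $b<b'$ and $\Theta(b+s)\ge\Theta b'+s$, then
\[
 F(b')-F(b)\ge\zeta'(s)\,G[b,b']-2r .
\]

\emph{(b)} If $\Theta(b+s)\ge\Theta b+s$, then
\begin{align*}
 F(b)&\le\pi_2\,G[b,b+s]-\nu\,G[b-\alpha_1(s),b]+r,\\
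 F(b)&\ge\pi_2\,H[\Theta b,\Theta b+s]-\nu\,H[\Theta b+s,\Theta b+s+\alpha_2(s)]-r .
\end{align*}
\end{lemma}

\begin{proof}
For $a\ge y$ put $P(a,y)=C\pt{a,y}$ and $R(a,y)=G(a)+G(y)-\widehat C\pt{a,y}$. By \eqref{eq:C},
\[
 P(a,y)=G\big(y-\alpha_1(a-y)\big),\qquad R(a,y)=H\big(\Theta a+\alpha_2(\Theta a-\Theta y)\big),
\]
and by the definition of $r$,
\begin{equation}\label{eq:B}
 |P(a,y)+R(a,y)-G(a)-G(y)|\le r .
\end{equation}
Both $P$ and $R$ are Lipschitz and nondecreasing in each variable. Since $C$ and $\widehat C$ are $2$-increasing, the increments of $P$ in $y$ are nondecreasing in $a$, and those of $R$ are nonincreasing in $a$. Define $a_y$ by $\Theta a_y=\Theta y+s$.

(a) Let $a=b+s$. For $y\in[b,b']$ we have $y<a_y\le a\le y+s$. Hence, for almost every such $y$,
\begin{align*}
 \partial_2P(a,y)&\le\partial_2P(y+s,y)=(1-\pi_1)\,\frac{d}{dy}G\big(y-\alpha_1(s)\big),\\
 \partial_2R(a,y)&\le\partial_2R(a_y,y)=\pi_2\,\frac{d}{dy}H\big(\Theta y+s+\alpha_2(s)\big).
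\end{align*}
The sum of the right-hand sides is $F'(y)+(1-\pi_1+\pi_2)\gamma(y)$. By \eqref{eq:B}, the integral over $[b,b']$ of the sum of the left-hand sides is at least $G[b,b']-2r$. The claim follows because $\pi_1-\pi_2=\zeta'(s)$.

(b) Here $a_b\le b+s$. Monotonicity and \eqref{eq:B} give
\begin{align*}
 H[\Theta b,\Theta b+s+\alpha_2(s)]&=R(a_b,b)-G(b)\le R(b+s,b)-G(b)\\
 &\le G[b-\alpha_1(s),b+s]+r,\\
 G[b-\alpha_1(s),b]&=G(b)-P(b+s,b)\le G(b)-P(a_b,b)\\
 &\le H[\Theta b+s,\Theta b+s+\alpha_2(s)]+r .
\end{align*}
Inserting the first estimate into the definition of $F$ yields the upper bound, and inserting the second yields the lower bound.
\end{proof}

The next proposition is the core of the paper.

\begin{proposition}\label{pr:log}
There is an absolute constant $K$ such that $\delta\le K\rho\log^6(1/\delta)$.
\end{proposition}

\begin{proof}
Write $\Lambda=\log(1/\delta)>1$. If the claim fails, there is a sequence of copulas along which $\rho\Lambda^6/\delta\to0$. Then $\delta\to0$ by Proposition~\ref{pr:power}. All statements below concern sufficiently late terms of this sequence, and all constants implied by $O(\cdot)$ are absolute. Put $\eps=\Lambda^{-2}\max\{\Lambda^{-1},(\rho\Lambda^6/\delta)^{1/4}\}$. Then
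\begin{equation}\label{eq:eps}
 \eps\Lambda^2\to0\qquad\text{and}\qquad \rho/\delta+\delta=o(\eps^2/\Lambda^2).
\end{equation}
In this proof we divide $G,H,\gamma,\bar\gamma,D,P,R$ and $F$ by $\gamma_*$ and keep the same symbols. Thus $\gamma,\bar\gamma\le1$, and $\rho$ takes the place of $r$ in all earlier inequalities.

\textbf{Step I.} \emph{We select two offsets.} Apply Lemma~\ref{le:osc} with $N=\lfloor\delta/(2\theta)\rfloor$. By \eqref{eq:eps} we have $N\eps^2/\Lambda^2\to\infty$. The values $\zeta(s_i)$ alternate in sign and have modulus at least $\delta/2$. So Lemma~\ref{le:basic}~(b) gives $s_{i+1}-s_i\ge\delta$ and $s_N\le\Lambda+1$.

Let $n=\lceil2\Lambda/\eps\rceil$. Since $\lfloor N/(4n)\rfloor\,\eps\ge\Lambda+1$, there is an index $m$ with $s_{m+2n}-s_{m-2n}\le\eps$. The numbers $h_i=s_{m+2i}-s_{m-2i}$, $1\le i\le n$, lie in $[\delta,1]$, while $(1+\eps)^{n-1}\ge1/\delta$. Hence $h_{i+1}\le(1+\eps)h_i$ for some $i<n$. With $k=m-2i-2$, $l=m+2i$ and $h=s_l-s_k$ we obtain
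\begin{equation}\label{eq:block}
 h\le\eps,\qquad s_{k+2}-s_k\le\eps h,\qquad s_{l+2}-s_l\le\eps h .
\end{equation}
The monotonicity in Lemma~\ref{le:osc} also gives $b_k-h\le b_l\le b_k$.

\textbf{Step II.} \emph{We follow these offsets until $\gamma$ becomes small.} Put $Q=2^{10}$, $c_i=Q^{-3i}$ and $y_0=b_k$. Since $|D\pt{a_k,b_k}|\ge\delta/2$, formula \eqref{eq:D} shows that $\gamma\ge\frac12$ somewhere in $[y_0-\log2,y_0]$. By \eqref{eq:H}, $\gamma\ge\frac1{12}$ on $[y_0,y_0+1]$.

For $i\in\{1,2,4,5\}$ let $y_i$ be the first point to the right of $y_0$ at which $\gamma\le c_i$. Let $y_3$ be the last point of $[y_2,y_4]$ at which $\gamma\ge c_3$. By Lemma~\ref{le:basic}~(a) these points exist, and
\[
 y_0+1<y_1<\dots<y_5,\qquad \gamma(y_i)=c_i\quad(1\le i\le5).
\]
We have $\gamma\ge c_5$ on $[y_0,y_5]$ and $\gamma\ge e^{-5}c_5$ on $[y_0,y_5+5]$.

Let $i\in\{k,l\}$ and $b\in[b_i,y_5+5]$. If $b\le y_0+1$, then \eqref{eq:D} and \eqref{eq:H} give $|D\pt{b+s_i,b}|\ge e^{-2}\delta/2$. If $b\ge y_0+1$, then $|D\pt{b+s_i,b}|\ge e^{-5}c_5\delta/2$. Both bounds exceed $2\rho$. By Lemma~\ref{le:reflect}, the offset $\Theta(b+s_i)-\Theta b$ of the reflected point is therefore not a zero of $\zeta$. This offset is continuous in $b$, and it equals $s_{i+1}$ for $b=b_i$. As $\zeta$ has zeros in $(s_i,s_{i+1})$ and in $(s_{i+1},s_{i+2})$, we conclude that
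\begin{equation}\label{eq:tube}
 s_i<\Theta(b+s_i)-\Theta b<s_{i+2}\qquad\big(i\in\{k,l\},\ y_0\le b\le y_5+5\big).
\end{equation}
Fix a zero $\xi\in(s_l,s_{l+1})$ of $\zeta$. The same argument gives
\begin{equation}\label{eq:shift}
 \Theta(b+s_l)-\Theta b>\xi\qquad(y_0\le b\le y_5+5).
\end{equation}

\textbf{Step III.} \emph{The derivative of $\Theta$ is close to $1$.} For $b\in[y_0,y_5+4]$ write
\[
 \Theta(b+h)-\Theta b=\big(\Theta(b+s_l)-\Theta b\big)-\big(\Theta(b+h+s_k)-\Theta(b+h)\big).
\]
By \eqref{eq:tube} and \eqref{eq:block}, this differs from $h$ by at most $\eps h$. We now apply \eqref{eq:H} and \eqref{eq:H2} to the two sides of $G[b,b+h]=H[\Theta b,\Theta(b+h)]$ and obtain
\[
 e^{-h}\gamma(b)\le(1+\eps)e^{2h}\,\bar\gamma(\Theta b),\qquad
 e^{h}\gamma(b+h)\ge(1-\eps)e^{-2h}\,\bar\gamma(\Theta(b+h)).
\]
Since $h\le\eps$, there is a number $\eps'=O(\eps)$ such that
\begin{equation}\label{eq:theta}
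 \Big|\frac{\gamma(b)}{\bar\gamma(\Theta b)}-1\Big|\le\eps'\qquad(y_0+h\le b\le y_5+4).
\end{equation}
Thus $|\Theta'-1|\le\eps'$ almost everywhere on this interval. Combining \eqref{eq:theta} with \eqref{eq:H} and \eqref{eq:H2}, and using $e^2<8$, we get
\begin{equation}\label{eq:eight}
 \gamma(x)\le8\gamma(y)\qquad\big(x,y\in[y_0+h,y_5+4],\ |x-y|\le2\big).
\end{equation}

\textbf{Step IV.} \emph{The function $\gamma$ varies slowly.} Choose $X_0$ with $\alpha(X_0)=\delta/4$, so that $s_N<X_0\le\Lambda+2$. Put $X=X_0+1$ and $I=[y_0+1,y_5]$. We claim that
\begin{equation}\label{eq:flat}
 \gamma(x)\le Q\gamma(y)\qquad(x,y\in I,\ |x-y|\le3X).
\end{equation}

If $X_0\le1$, this follows from \eqref{eq:eight}. Otherwise $\log\alpha$ decreases by at most $\Lambda+2$ on $[0,1]$. So there is a subinterval $[\sigma-\eps',\sigma+\eps']$ of $[\frac12,1]$ on which it decreases by $O(\eps\Lambda)$. Put $A=\alpha(\sigma)\ge\delta/4$ and $f(b)=G[b-A,b]/A$.

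Let $b\in I$ and $a=b+\sigma$. By \eqref{eq:theta} we have $|\Theta a-\Theta b-\sigma|\le\eps'$, and consequently
\[
 \Theta a+\alpha(\Theta a-\Theta b)=\Theta(a+A')\qquad\text{with}\qquad A'=A\big(1+O(\eps\Lambda)\big).
\]
By \eqref{eq:C0} we may apply \eqref{eq:B} to $C_0$, and this gives $|G[b-A,b]-G[a,a+A']|\le\rho$. Therefore
\[
 |f(b+\sigma+A)-f(b)|\le O(\eps\Lambda)+\rho/A=O(\eps\Lambda).
\]
The step $\sigma+A$ lies in $[\frac12,2]$. A distance of at most $3X$ thus contains $O(\Lambda)$ steps, and over these $f$ changes by $O(\eps\Lambda^2)=o(1)$. Since $f\ge c_5$ on $I$, it changes by a factor of at most $2$. By \eqref{eq:eight}, $f$ and $\gamma$ differ on $I$ by a factor of at most $8$, and an incomplete last step costs one more factor $8$. This proves \eqref{eq:flat}, because $2\cdot8^3=Q$.

In particular, any two of the points $y_0+1,y_1,\dots,y_5$ are more than $3X$ apart.

\textbf{Step V.} \emph{We construct a function that grows.} Put $\tau=\xi-s_l$, so that $\tau\le\eps s_l$ by \eqref{eq:block}. Since $|\zeta(s_l)|\ge\delta/2$ and $\zeta(\xi)=0$, we have $|\zeta'|\ge\delta/(2\tau)$ on a subset of $(s_l,\xi)$ of positive measure. Choose $S$ in this subset so that $\alpha_1,\alpha_2,\alpha$ are differentiable at all positive integer multiples of $S$. After replacing $C$ by $C^T$ if necessary, we have $\zeta'(S)\ge\delta/(2\tau)$. Let $J=\lfloor X_0/S\rfloor\ge1$. Since $S>s_l\ge\delta$,
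\begin{equation}\label{eq:J}
 \log J=O(\Lambda)\qquad\text{and}\qquad J\tau\le\eps X=o(1).
\end{equation}

Let $F_1$ be the function of Lemma~\ref{le:mass} for the copula $C$ and $s=S$. For $2\le j\le J$ let $F_j$ be that function for the copula $C_0$ and $s=jS$. Put $\mathcal F=F_1+\dots+F_J$.

Iteration of \eqref{eq:shift} gives $\Theta(b+js_l)\ge\Theta b+j\xi$ for $b\in[y_1,y_4]$ and $j\le J$. We deduce that
\begin{equation}\label{eq:room}
 \Theta(b+jS)\ge\Theta b'+jS\qquad\big(b,b'\in[y_1,y_4],\ 0\le b'-b\le j\tau/4\big).
\end{equation}
Indeed, if $S-s_l\ge\tau/2$, then $\Theta(b+jS)\ge\Theta(b'+js_l)\ge\Theta b'+j\xi$. Otherwise $\xi-S\ge\tau/2$, and since $\Theta'\le2$ we have $\Theta(b+jS)\ge\Theta b+j\xi\ge\Theta b'+jS$.

Now let $b^-,b^+\in[y_1,y_4]$ with $L=b^+-b^-\ge1$. For each $j$, divide $[b^-,b^+]$ into at most $5L/(j\tau)$ intervals of length at most $j\tau/4$. By \eqref{eq:room}, Lemma~\ref{le:mass}~(a) applies to $F_j$ on each of them. Summing over the intervals and over $j$, and using \eqref{eq:eps} and \eqref{eq:J}, we obtain
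\begin{equation}\label{eq:gain}
 \mathcal F(b^+)-\mathcal F(b^-)\ge\frac L\tau\Big(\frac{c_5\delta}2-10\rho(1+\log J)\Big)\ge\frac{c_5\delta}{4\tau}.
\end{equation}

\textbf{Step VI.} \emph{This growth is incompatible with the decay of $\gamma$.} Let $\lambda_j$ and $\nu_j$ be the numbers $\pi_2$ and $\nu$ that belong to $F_j$, and put $A_j=\alpha(jS)$. The numbers $\alpha_1(S)$ and $\alpha_2(S)$ differ from $A_1$ by at most $\delta$. So Lemma~\ref{le:mass}~(b) and \eqref{eq:room} give, for $b\in[y_1,y_4]$,
\begin{equation}\label{eq:sandwich}
 \overline U(\Theta b)-O(J\delta)\le\mathcal F(b)\le U(b)+O(J\delta),
\end{equation}
where
\begin{align*}
 U(b)&=\sum_{j=1}^J\big(\lambda_jG[b,b+jS]-\nu_jG[b-A_j,b]\big),\\
 \overline U(y)&=\int_0^X\omega(x)\,\bar\gamma(y+x)\,dx,\qquad
 \omega=\sum_{j=1}^J\big(\lambda_j\mathbf 1_{[0,jS]}-\nu_j\mathbf 1_{[jS,jS+A_j]}\big).
\end{align*}

The reason for using all the multiples of $S$ is that the function
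\[
 \Omega(x)=2J\delta+\int_0^x\omega
\]
is positive on $[0,X]$. To see this, note that convexity gives $\lambda_jS\ge A_j-A_{j+1}$ for $j\ge2$, and $\lambda_1S\ge\alpha_2(S)-\alpha_2(2S)\ge A_1-A_2-\delta$. Also $A_{J+1}\le\delta/4$. With $i=\min\{J,\lfloor x/S\rfloor\}$, summation by parts yields
\[
 \int_0^x\omega\ge\sum_{j=1}^J\min\{i,j\}\,\lambda_jS-\sum_{j=1}^iA_j\ge-\delta-iA_{J+1}>-2J\delta .
\]

Put $d=\Omega(X)=2J\delta+\sum_j(\lambda_jjS-\nu_jA_j)>0$, and consider the weighted integrals
\begin{align*}
 \overline V(y)&=\int_0^X\Omega(x)\,\bar\gamma(y+x)\,dx,\\
 V(b)&=\sum_{j=1}^J\Big(\lambda_j\int_0^{jS}(jS-x)\gamma(b+x)\,dx+\nu_j\int_0^{A_j}(A_j-x)\gamma(b-x)\,dx\Big).
\end{align*}
All their weights are nonnegative. Integration by parts shows that both functions are locally Lipschitz and that, almost everywhere,
\begin{equation}\label{eq:V}
 \overline V'(y)=d\,\bar\gamma(y+X)-2J\delta\,\bar\gamma(y)-\overline U(y),\qquad
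 V'(b)=U(b)-(d-2J\delta)\gamma(b).
\end{equation}

For $b\in[y_1,y_4]$ and $x\in[0,X]$, the values $\bar\gamma(\Theta b+x)$ and $\gamma(b)$ differ by a factor of at most $2Q$, by \eqref{eq:theta} and \eqref{eq:flat}. Since $c_1/(2Q)>2Qc_2$, it follows that $\overline V(\Theta y_1)\ge\overline V(\Theta y_2)$. So there is a point $b^-\in[y_1,y_2]$ such that the first identity in \eqref{eq:V} holds at $\Theta b^-$ and $\overline V'(\Theta b^-)\le0$. As $\gamma(b^-)\ge c_2$, we get
\[
 \overline U(\Theta b^-)\ge\frac{dc_2}{2Q}-2J\delta .
\]
In the same way, \eqref{eq:flat} and $c_3/Q>Qc_4$ give $V(y_3)\ge V(y_4)$. So there is a point $b^+\in[y_3,y_4]$ at which the second identity in \eqref{eq:V} holds and $V'(b^+)\le0$. As $\gamma(b^+)\le c_3$, we get
\[
 U(b^+)\le dc_3\le\frac{dc_2}{2Q}.
\]
By \eqref{eq:sandwich} and \eqref{eq:J},
\[
 \mathcal F(b^+)-\mathcal F(b^-)\le O(J\delta)=o(\delta/\tau).
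\]
Since $b^+-b^-\ge y_3-y_2>1$, this contradicts \eqref{eq:gain}.
\end{proof}

The two propositions give the inequalities of Theorem~\ref{th:main}.

\begin{theorem}\label{th:bounds}
Every Archimax copula with $t>0$ satisfies $t\le4r^{2/3}$ and $t\le Kr\log^6(1/t)$, where $K$ is the constant of Proposition~\ref{pr:log}.
\end{theorem}

\begin{proof}
Suppose first that the generator is strict. By Lemma~\ref{le:basic} we have $\gamma_*\le1$ and $t\le\gamma_*\delta\le\delta$. Propositions~\ref{pr:power} and~\ref{pr:log} give
\[
 t^{3/2}\le\gamma_*\delta^{3/2}\le8r\qquad\text{and}\qquad t\le\gamma_*\delta\le Kr\log^6(1/\delta)\le Kr\log^6(1/t).
\]
For an arbitrary generator $\varphi$, the generators $\varphi-\frac1n\log$ are strict. They converge to $\varphi$ on $(0,1]$, and their inverses converge uniformly to $\psi$. The corresponding copulas therefore converge to $C$, and both inequalities pass to the limit.
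\end{proof}

\section{Realizations}\label{sec:real}

We now give examples that bound the possible improvements. The first is a family of Marshall--Olkin copulas.

\begin{proposition}\label{pr:MO}
For $0<\eps<1$ let $C_\eps(u,v)=\min\{u,u^{1-\eps}v\}$. This is an extreme-value copula, and both $\mu_T(C_\eps)$ and $\mu_R(C_\eps)$ are asymptotic to $\eps/e$ as $\eps\to0$.
\end{proposition}

\begin{proof}
The stable tail dependence function is $\ell_\eps(x,y)=\max\{x,(1-\eps)x+y\}$. We have
\[
 0\le C_\eps-\Pi\le\max_{u\in\II}(u^{1-\eps}-u)=\eps(1-\eps)^{1/\eps-1}.
\]
The function $\widehat C_\eps-\Pi$ has the same range as $C_\eps-\Pi$, so $\mu_R(C_\eps)\le(1+o(1))\eps/e$. On the other hand,
\[
 \mu_T(C_\eps)\ge C_\eps(e^{-1},e^{-\eps})-C_\eps(e^{-\eps},e^{-1})=e^{-1}\big(1-e^{-\eps(1-\eps)}\big)=(1+o(1))\eps/e .
\]
It remains to use $\mu_T(C_\eps)\le\mu_R(C_\eps)$.
\end{proof}

This proves the optimality claims in Theorem~\ref{th:main} and in Theorem~\ref{th:linear}~(c). With Propositions~\ref{pr:EV} and~\ref{pr:fixed} and Theorem~\ref{th:bounds}, both theorems are now established. The last example shows that the constant $1$ does not extend to all generators.

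\begin{proposition}\label{pr:larger}
There is an Archimax copula $C$ with $\mu_T(C)>\frac54\,\mu_R(C)$.
\end{proposition}

\begin{proof}
Put $\eta=\eps/4$. Consider the Archimax copulas given by $\ell_\eps$ and by the generators $\varphi_n$ with inverses $\psi_n(y)=(1-\eta)e^{-y}+\eta e^{-y/n}$. As $n\to\infty$, we have $\varphi_n(u)\to-\log\frac{u-\eta}{1-\eta}$ for $u>\eta$, and $\varphi_n(u)/n\to-\log\frac u\eta$ for $0<u<\eta$. So these copulas converge to the ordinal sum $B$ that is a rescaled copy of $C_\eps$ on each of the squares $[0,\eta]^2$ and $[\eta,1]^2$ and equals $M$ elsewhere. It suffices to prove that $\mu_T(B)>\frac54\mu_R(B)$ for small $\eps$.

We have $\mu_T(B)\ge(1-\eta)\mu_T(C_\eps)=(e^{-1}+o(1))\eps$. To estimate $\mu_R(B)$, put
\[
 E(u,v)=\tfrac14(1-u)(1-v)-uv\log u .
\]
Uniformly outside $[0,\eta]^2$,
\[
 B=\min\{M,\Pi+\eps E\}+o(\eps).
\]
On $[\eta,1]^2$ this follows from the uniform expansion $w^{1-\eps}=w-\eps w\log w+O(\eps^2)$. On the two remaining rectangles $B=M$ and $\Pi+\eps E\ge M-\eta^2$.

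The copulas $M$ and $\Pi$ are radially symmetric. Moreover,
\[
 E(u,v)-E(1-u,1-v)=v\,g(u)-(1-v)\,g(1-u),\qquad g(u)=-u\log u-\tfrac14u,
\]
and $|g|\le e^{-5/4}$ on $\II$. Hence $|B-\widehat B|\le(e^{-5/4}+o(1))\eps$ outside the squares $[0,\eta]^2$ and $[1-\eta,1]^2$. On these squares any two copulas differ by at most $\eta<e^{-5/4}\eps$. Thus $\mu_T(B)\ge(e^{1/4}-o(1))\mu_R(B)$, and $e^{1/4}>\frac54$.
\end{proof}

\section{Concluding remarks}\label{sec:concluding}

The hexagon of \cite{KKMO26} has the whole segment from $(0,0)$ to $(0,\frac14)$ as an edge. Theorem~\ref{th:main} shows that the part of the hexagon occupied by Archimax copulas approaches this edge only at the origin, and it determines the rate of approach up to a logarithm. Extreme-value copulas stay on or below the line $\mu_T=\mu_R$. There is no bound in the other direction that vanishes with $\mu_T$, since Gumbel copulas other than $\Pi$ and $M$ are exchangeable but not radially symmetric.

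The distances from $C$ to the sets of exchangeable and of radially symmetric copulas are $\mu_T(C)/2$ and $\mu_R(C)/2$. They are attained at $(C+C^T)/2$ and $(C+\widehat C)/2$. Our inequalities therefore bound from below the error of every radially symmetric approximation to a non-exchangeable Archimax copula. For an extreme-value copula, no radially symmetric approximation is better than the best exchangeable one.

We have not computed the constant $K$ or tried to optimize the power of the logarithm. We do not know whether the logarithm can be removed from Theorem~\ref{th:main}. If it can, then the best constant exceeds $\frac54$ by Proposition~\ref{pr:larger}.

\end{document}
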